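\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\bra}{\langle}{\rvert}
\DeclarePairedDelimiter{\ket}{\lvert}{\rangle}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Sample-efficient tomography of any finite-dimensional bosonic subspace\\ with Gaussian gates and single-mode measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian gates are the entangling operations most readily available in bosonic systems. With only such gates between modes, the known sample bounds for estimating the fidelity with a general target grow exponentially with the number of modes. Here, we remove this dependence for every pure target. On $m$ modes, a Gaussian circuit with $m-1$ two-mode gates, followed by a product measurement, gives an unbiased fidelity estimator whose range has length below $2.72$, with no assumption on energy. This construction uses ideal non-Gaussian single-mode measurements and a target-dependent amount of squeezing that we do not bound. If the mean photon number of the measured state is bounded, ideal photon counters are the only detectors needed. A lossless, target-independent, one-dimensional Gaussian circuit of logarithmic depth, with logarithmically many vacuum ancillas per mode and polynomial squeezing factors, then estimates $M$ fidelities to error $\epsilon$ from $O(\epsilon^{-2}\log M)$ copies. Both constructions recover the projection of the state onto any $d$-dimensional subspace to Frobenius error $\epsilon$ from $O(d^2/\epsilon^2)$ copies. Without entangling gates, unbiased fidelity estimation has exponential cost for some targets even with classical communication, which disproves a conjecture of Wong et al.
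\end{abstract}

\maketitle

\section{Introduction}

A state of $m$ oscillators has exponentially many parameters even when each oscillator holds at most one photon, so full tomography is out of reach for large $m$. An experiment usually needs much less: the fidelity with an intended state, or the block of the density operator on a small subspace such as a code space and its likely errors. With arbitrary joint measurements, the number of copies needed for these tasks does not depend on $m$. The question is whether this remains true for the operations that bosonic hardware offers.

Wong et al.~\cite{wong} studied this question through direct fidelity estimation (DFE)~\cite{flammia,dasilva}. They assigned to each observable a cost $Z_\mathcal{M}$, which depends on the available set of measurements $\mathcal{M}$. They showed that a $d$-dimensional subspace whose states have cost at most $Z$ can be reconstructed to Frobenius error $\epsilon$ from $O(Z^2d^4\epsilon^{-2}\log d)$ copies, and a version of their method has been demonstrated in a multimode cavity~\cite{he}. Their bosonic examples of constant cost are structured: product states, Gaussian states and ideal grid states. For an arbitrary state, they left open the cost under product measurements preceded by a Gaussian unitary. They also conjectured that local operations and classical communication (LOCC) give cost at most $2$.

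For qubits, random Clifford circuits estimate every fidelity with constant variance~\cite{hkp}. Gaussian unitaries are the bosonic analogue of Clifford circuits, but Gaussian states do not form designs~\cite{blume}. The bounds for homodyne, heterodyne and photon-counting shadows grow exponentially with the number of modes on which the observable acts~\cite{gandhari,becker}. The cost of Wigner sampling is governed by an $L^1$ norm that is also exponentially large in general~\cite{fawzi,wong}. Fidelity witnesses~\cite{aolita,chabaud,upreti} and verification tests~\cite{gho,wang} can be much cheaper, but they give a lower bound or a verdict instead of the fidelity.

The closest earlier work uses non-normalizable designs. Iosue et al.~\cite{iosue} built them from phase states of one mode. Conrad et al.~\cite{conrad,chasing} obtained multimode shadows from random Gottesman--Kitaev--Preskill (GKP) lattices, which amounts to a Gaussian unitary followed by a product measurement. The variance bound in Theorem 2 of Ref.~\cite{conrad} contains the squared $L^1$ norm of the characteristic function of the observable, and so is exponential in $m$ already for the vacuum projector.

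We prove that Gaussian gates and single-mode measurements give constant cost for \emph{every} pure target, provided that squeezing is unrestricted and the single-mode measurements are arbitrary. We then prove that, for measured states of bounded energy, constant sample complexity is attained by a lossless Gaussian circuit with polynomial resources and ideal photon counters. No feed-forward and no non-Gaussian ancilla is used. These are the components of a Gaussian boson sampler, with the unknown state fed into some of its inputs.

In the following, we first recall the DFE cost and analyze measurements with random phases. We then move the information in all modes into one mode, which gives the bound for arbitrary states. After that, we construct the photon-counting protocol. Finally, we apply both constructions to subspace tomography and show that the DFE cost becomes exponential if either the entangling gates or the non-Gaussian detectors are removed.

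\section{Summary of results}

TABLE~\ref{table} lists the largest DFE cost of a pure state for four sets of measurements. Its third row settles the open entry in Table II of Ref.~\cite{wong}. Its second row shows that the LOCC bound conjectured there is false, for qubits as well as for oscillators.

\begin{table}[h]
\begin{tabular}{|l|c|c|}
\hline
Measurements & Maximum DFE cost & Result\\ \hline\hline
Gaussian measurements & $\geq 2^m$ & Theorem~\ref{th:lower}\\ \hline
Product, LOCC or separable measurements & $\Omega\big((4/3)^{m/2}/\sqrt{m\log m}\big)$ & Theorem~\ref{th:lower}\\ \hline
Gaussian unitary, then a product measurement & $\leq e$ & Theorem~\ref{th:exact}\\ \hline
The same, with feed-forward to one mode & $1$ & Theorem~\ref{th:exact}\\ \hline
\end{tabular}
\caption{DFE cost of $m$-mode pure states. A cost of $1$ is that of projecting directly onto the target. The upper bounds allow arbitrary single-mode measurements and unrestricted squeezing.\label{table}}
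\end{table}

Theorem~\ref{th:count} treats photon counting for states of mean photon number at most $\bar n$. Up to an adjustable error $\eta$, its estimator of $\tr(\rho\mathcal{O})$ has second moment at most $3\tr(\mathcal{O}^2)$, as for Clifford shadows. The circuit depth is $O(\log(m\bar n/\eta))$. The consequences for tomography are Corollaries~\ref{cr:fid} and~\ref{cr:tomo}.

Throughout, $\norm{\cdot}_1$, $\norm{\cdot}_F$ and $\norm{\cdot}_\infty$ are the trace, Frobenius and operator norms of an operator. We take $[q,p]=i$, so the vacuum has position variance $1/2$. All constants in $O(\cdot)$ are absolute.

\section{DFE cost and random phases}

We use the cost of Ref.~\cite{wong}, written so that it covers continuous families of settings.

\begin{definition}
A scheme for a Hermitian operator $\mathcal{O}$ consists of a random setting $\omega$, a measurement $\Lambda_\omega\in\mathcal{M}$, and a real function $f_\omega$ of its outcome with $\E_\omega\sup\abs{f_\omega}<\infty$, such that
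\begin{equation}
\E_\omega\int f_\omega\,d\Lambda_\omega=\mathcal{O}-CI
\end{equation}
for some constant $C$. The cost $Z_\mathcal{M}(\mathcal{O})$ is the infimum of $\E_\omega[\sup f_\omega-\inf f_\omega]$ over all schemes.
\end{definition}

The cost is homogeneous and subadditive. Given a scheme of cost $Z$, center each $f_\omega$ and sample the settings in proportion to their ranges. This gives an estimator of $\tr(\rho\mathcal{O})$ that is unbiased for every $\rho$ and lies in an interval of length $Z$. By Hoeffding's inequality, $\lceil Z^2\ln(2/\delta)/(2\epsilon^2)\rceil$ copies give error $\epsilon$ with probability $1-\delta$.

Both of our constructions end with a measurement in a superposition with random phases. Let $\mathcal{I}$ be a finite set and $\ket{z}=\sum_{k\in\mathcal{I}}z_k\ket{k}$, where the $z_k$ are independent and uniform on the unit circle. Since $\E\proj{z}=I$, these vectors form a POVM, which we call the \emph{phase measurement}.

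\begin{lemma}\label{lm:phase}
Let $B$ be a Hermitian matrix indexed by $\mathcal{I}$ with zero diagonal.
\begin{enumerate}
\item[(a)] There is a real function $f$ with $\E[f(z)\proj{z}]=B$ and $\abs{f}\leq\sqrt{11}\,\norm{B}_F$.
\item[(b)] For every $\eta>0$ there is $\eta'>0$, independent of $\mathcal{I}$, with the following property. If $B$ is the off-diagonal part of $\proj{a}$, where $\abs{\norm{a}-1}\leq\eta'$ and $\max_k\abs{a_k}\leq\eta'$, then there is an $f$ with $\E[f(z)\proj{z}]=B$ and $-1-\eta\leq f\leq e-1+\eta$.
\end{enumerate}
\end{lemma}

Part (a) is a constructive form of the fourth-moment argument for distinguishability norms~\cite{ambainis,mww}. The proofs of all lemmas and theorems are in Appendix~\ref{proofs}.

\section{Fidelity estimation of arbitrary bosonic states}\label{sec:exact}

Let $\mathcal{G}$ be the set of measurements consisting of a Gaussian unitary on the $m$ modes followed by a product of single-mode POVMs. Let $\mathcal{G}^\to$ be the larger set in which the POVM on mode 1 may depend on the outcomes of the other modes.

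Our plan is to sample the wavefunction on a lattice so skewed that the first coordinate alone identifies each lattice point in the support of the target. Mode 1 then carries all the relevant information.

Suppose for now that $\mathcal{O}$ has a continuous position kernel $K(q,q')$ supported in $(0,1)^m\times(0,1)^m$, and fix $\nu_0\geq1$. The setting consists of independent uniform variables $\nu\in[\nu_0,2\nu_0]$, $g_j\in[1,2]$ and $\beta_j\in[0,2\pi)$, for $j=2,\dots,m$. We apply the Gaussian unitary that changes the position coordinates to
\begin{equation}\label{eq:coords}
Q_1=\nu q_1,\qquad Q_j=q_j+g_jQ_1\quad(j\geq2).
\end{equation}
It consists of one squeezer and $m-1$ SUM gates.

Write $Q=y+n$ with $y\in[0,1)^m$ and $n\in\mathbb{Z}^m$, so that each mode factors as $L^2([0,1))\otimes\ell^2(\mathbb{Z})$. On every mode we measure $y_j$. On each mode $j\geq2$ we also measure the integer register with the POVM
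\begin{equation}
\proj{\alpha_j}\,\frac{d\alpha_j}{2\pi},\qquad \ket{\alpha_j}=\sum_{n_j\in\mathbb{Z}}e^{i(\alpha_jn_j+\beta_jn_j^2)}\ket{n_j},\qquad\alpha_j\in[0,2\pi).
\end{equation}
Up to a single-mode shear, this is a measurement in the Zak basis, that is, a GKP syndrome measurement~\cite{zak,gkp}. Only the integer register of mode 1 remains.

Let $\mathcal{I}=\{k\in\mathbb{Z}:0\leq y_1+k<\nu\}$. For each $k\in\mathcal{I}$, exactly one lattice point with $n_1=k$ comes from the cube $[0,1)^m$. Its other integer coordinates and its original position are
\begin{equation}
n_j(k)=\lceil g_j(y_1+k)-y_j\rceil,\qquad q^{(k)}_1=\frac{y_1+k}{\nu},\qquad q_j^{(k)}=y_j-g_j(y_1+k)\bmod 1.
\end{equation}
The points $q^{(k)}$ form a randomly shifted lattice rule, as used in numerical integration~\cite{cranley}. Put $\varphi(n)=\sum_{j\geq2}(\alpha_jn_j+\beta_jn_j^2)$, and define an observable on the remaining register by
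\begin{equation}\label{eq:B}
B_{kl}=\nu^{-1}e^{-i\varphi(n(k))}K(q^{(k)},q^{(l)})\,e^{i\varphi(n(l))}\qquad(k,l\in\mathcal{I},\ k\neq l),
\end{equation}
with all other entries zero.

\begin{lemma}\label{lm:compress}
\begin{enumerate}
\item[(a)] For every $\rho$, the expectation of $B$, averaged over the setting and the outcomes $(y,\alpha)$, equals $\tr(\rho\mathcal{O}_{\nu_0})$. Here $\mathcal{O}_{\nu_0}$ is a Hermitian operator independent of $\rho$, and $\norm{\mathcal{O}_{\nu_0}-\mathcal{O}}_F\to0$ as $\nu_0\to\infty$.
\item[(b)] For almost every $g$, the following holds for all continuous functions $F$ on the torus $\mathbb{T}^m$ and $F'$ on $\mathbb{T}^{2m}$. As $\nu\to\infty$, uniformly in $y$,
\begin{equation*}
\nu^{-1}\sum_{k\in\mathcal{I}}F(q^{(k)})\to\int F,\qquad \nu^{-2}\sum_{k,l\in\mathcal{I}}F'(q^{(k)},q^{(l)})\to\int F'.
\end{equation*}
\end{enumerate}
\end{lemma}

Part (a) does not assume that $\rho$ is supported in the cube: the random shears $\beta_j$ cancel every contribution from outside. The observable $B$ depends on the outcomes of the other modes, but the phase measurement does not. We can therefore perform the phase measurement on mode 1 and apply Lemma~\ref{lm:phase} in postprocessing. Correcting the remainder $\mathcal{O}-\mathcal{O}_{\nu_0}$ by the same method gives the following.

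\begin{theorem}\label{th:exact}
Let $m\geq1$.
\begin{enumerate}
\item[(a)] Let $\mathcal{O}_1,\dots,\mathcal{O}_M$ be Hermitian operators on $L^2(\mathbb{R}^m)$ with $\norm{\mathcal{O}_i}_F\leq1$. There is one random measurement in $\mathcal{G}$, depending on these operators, that yields estimators $X_1,\dots,X_M$ with $\abs{X_i}\leq7/2$ and $\E X_i=\tr(\rho\mathcal{O}_i)$ for every state $\rho$. In particular, $Z_\mathcal{G}(\mathcal{O})\leq7\norm{\mathcal{O}}_F$.
\item[(b)] Every unit vector $\psi\in L^2(\mathbb{R}^m)$ satisfies
\begin{equation*}
Z_\mathcal{G}(\proj{\psi})\leq e,\qquad Z_{\mathcal{G}^\to}(\proj{\psi})=1.
\end{equation*}
\end{enumerate}
Each Gaussian unitary used contains $m-1$ two-mode gates. The squeezing depends on the observables and is not bounded.
\end{theorem}

\section{Fidelity estimation with photon counters}\label{sec:count}

We now replace the special single-mode measurements by photon counters, make the circuit independent of the target, and bound all resources. In return, we assume an energy bound on $\rho$ and add vacuum ancillas.

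Write the position of an ancilla as $x=sr$, with $r>0$ and $s=\pm1$. The sign $s$ is a qubit whose Pauli $X$ operator is the photon-number parity~\cite{gour}. Three facts make this qubit useful.
\begin{enumerate}
\item In the vacuum, it is in the state $\ket{+}$ and is uncorrelated with $r$.
\item At fixed magnitudes, Gaussian gates act on it as qubit gates. A SUM gate from the ancilla is a displacement conditioned on $s$, and $e^{-iAxx'}$ is the Ising gate $e^{-iArr'ss'}$.
\item Photon counting after strong squeezing measures both $r$ and $X$.
\end{enumerate}
The angles of these qubit gates are thus random, but they are revealed by the counts. Since we want random gates anyway, this is enough. The third fact is made precise as follows.

\begin{lemma}\label{lm:count}
Let $\xi$ be a Schwartz unit vector of $J$ modes with $\norm{(p_u+tx_u)^2\xi}\leq T(1+t^2)$ for all modes $u$ and real $t$, where $T\geq1$. Let $0<\mu\leq1$. Measure each $x_u^2+\mu^2p_u^2$, obtaining $\mu(2N_u+1)$. Report this value plus independent Gaussian noise of variance $\mu$, together with $N_u\bmod2$. The result is within total variation distance $O(JT\mu^{1/4})$ of a joint measurement of all $x_u^2$ and all parities.
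\end{lemma}

Next, we move a signal mode into $L$ sign qubits. Transfer from an oscillator to physical qubits by conditional displacements is known~\cite{hastrup}. In our case the displacements are random and all commute. Apply $q\mapsto q+\lambda\sum_{j=1}^Lx_j$, and measure the new position $y$ of the signal and the magnitudes $r=(r_1,\dots,r_L)$. On the span $\mathcal{H}_D$ of the first $D$ Hermite functions $h_0,\dots,h_{D-1}$, the Kraus operator is
\begin{equation}\label{eq:V}
\bra{s}V_{y,r}\ket{h_k}=2^{-L/2}\,h_k(y-\lambda\,s\cdot r),\qquad s\in\{\pm1\}^L.
\end{equation}
It is normalized with respect to $dy\,d\mathbb{P}(r)$, where $\mathbb{P}$ is the law of the magnitudes in the vacuum. For $2^L\geq D$, let $W_{y,r}$ be an isometry in a polar decomposition $V=W\sqrt{V^\dagger V}$, chosen measurably, and put $w(y,r)=\norm{V_{y,r}h_0}^2$. Then $w\,dy\,d\mathbb{P}(r)$ is a probability measure.

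\begin{lemma}\label{lm:transfer}
Let $\lambda\geq D\geq2$, $L=\lceil9\ln\lambda\rceil$ and $\theta=D^{5/2}\lambda^{-1/2}$. Then
\begin{equation}\label{eq:transfer}
\int\norm{V_{y,r}-\sqrt{w}\,W_{y,r}}_F^2\,dy\,d\mathbb{P}(r)=O(\theta).
\end{equation}
Moreover, $\max_s\norm{W_{y,r}^\dagger\ket{s}}^2\leq2D^{3/2}\lambda^{-3}$ with probability $1-O(\theta)$ under $w\,dy\,d\mathbb{P}(r)$.
\end{lemma}

Thus the outcomes reveal almost nothing about the signal. It is encoded by a known isometry and spread over many sign patterns.

Finally, we couple the $m$ blocks of sign qubits along a line. Write $u\sim v$ for an unordered pair of distinct ancillas in the same block or in adjacent blocks, and define
\begin{equation}\label{eq:z}
\ket{z_\phi}=\sum_{s\in\{\pm1\}^{mL}}\exp\Big(i\sum_u\phi_us_u+i\sum_{u\sim v}\phi_{uv}s_us_v\Big)\ket{s}.
\end{equation}

\begin{lemma}\label{lm:chain}
Let $W_i:\mathcal{H}_D\to\mathbb{C}^{2^L}$ be isometries with $\max_s\norm{W_i^\dagger\ket{s}}^2\leq\gamma$. Let the angles $\phi$ be independent and uniform, and put $\ket{\chi}=(\bigotimes_{i=1}^mW_i)^\dagger\ket{z_\phi}$. For $t\leq3$,
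\begin{equation}
\norm[\Big]{\E\,\proj{\chi}^{\otimes t}-\sum_{\pi\in S_t}\pi}_\infty\leq6\big[(1+18\gamma)^m-1\big],
\end{equation}
where $\pi$ permutes the $t$ copies.
\end{lemma}

The sum over permutations is the $t$th moment of a standard complex Gaussian vector. The lemma combines the third-moment property of two-qubit diagonal gates~\cite{nakata} with the idea of gluing overlapping blocks~\cite{schuster,cui}. Algorithm~\ref{alg} puts the three steps together.

\begin{algorithm}
\caption{One snapshot from photon counting. $\Pi$ is the projector onto $\mathcal{H}_D^{\otimes m}$.}\label{alg}
\KwData{one copy of $\rho$; parameters $D,\lambda,\Gamma,R,\mu$, and $L=\lceil9\ln\lambda\rceil$}
\KwResult{a Hermitian operator $\hat\rho$}
Attach $L$ vacuum ancillas to each signal mode $i$, and apply $q_i\mapsto q_i+\lambda\sum_jx_{ij}+R$\;
Draw all $\beta_u$ and $A_{uv}$ uniformly from $[0,\Gamma]$, and apply $\exp(-i\sum_u\beta_ux_u-i\sum_{u\sim v}A_{uv}x_ux_v)$ to the ancillas\;
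Multiply the position of every mode by $\mu^{-1/2}$ with a squeezer, and count its photons $N_u$\;
For every mode, set $r_u\gets\abs{\mu(2N_u+1)+\sqrt\mu\,\zeta_u}^{1/2}$, with $\zeta_u$ a standard normal number\;
For every signal mode, set $y_i\gets r_i-R$, and compute $W_i$ from $y_i$ and the magnitudes of its ancillas by Eq.~\eqref{eq:V}\;
For the ancillas, set $\phi_u\gets\beta_ur_u+\frac\pi2(N_u\bmod2)$ and $\phi_{uv}\gets A_{uv}r_ur_v$\;
$\ket{\chi}\gets(\bigotimes_iW_i)^\dagger\ket{z_\phi}$ and $\hat\rho\gets\proj{\chi}-\Pi$\;
\end{algorithm}

\begin{theorem}\label{th:count}
Let $\bar n\geq1$ and $0<\eta\leq1/2$. There are parameters with $D,\lambda,\Gamma,R,\mu^{-1}\leq\poly(m\bar n/\eta)$ for which the following holds, with lossless gates and ideal counters. For every state $\rho$ of mean total photon number at most $\bar n$, the output $\hat\rho$ of Algorithm~\ref{alg} is within total variation distance $\eta$ of a random operator $\hat\rho_0$ such that
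\begin{align}
\abs{\E\tr(\hat\rho_0\mathcal{O})-\tr(\rho\mathcal{O})}&\leq\eta\norm{\mathcal{O}}_1,\label{eq:bias}\\
\E\big[\tr(\hat\rho_0\mathcal{O})^2\big]&\leq3\norm{\mathcal{O}}_F^2+\eta\norm{\mathcal{O}}_1^2\label{eq:var}
\end{align}
for every Hermitian trace-class $\mathcal{O}$. The circuit has $L=O(\log(m\bar n/\eta))$ ancillas per mode, depth $O(L)$ and $O(mL^2)$ gates. Each gate acts within one block or two adjacent blocks, where a block is a signal mode with its ancillas.
\end{theorem}

By Eq.~\eqref{eq:z}, $\ket{\chi}$ is a matrix product state of bond dimension $2^L=\poly(m\bar n/\eta)$. Hence the entries of $\hat\rho$ between matrix product states of polynomial bond dimension, given in the Fock basis, take polynomially many arithmetic operations to compute. For general targets we make no claim about classical running time.

\section{Tomography and DFE cost: Consequences}

We first state the result for fidelities. In this section $0<\epsilon,\delta<1/2$.

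\begin{corollary}\label{cr:fid}
The fidelity of an arbitrary $\rho$ with any pure target can be estimated to error $\epsilon$, with probability $1-\delta$, from $\lceil4\epsilon^{-2}\ln(2/\delta)\rceil$ measurements in $\mathcal{G}$. If $\rho$ has mean photon number at most $\bar n$, then $N=O(\epsilon^{-2}\ln(M/\delta))$ runs of Algorithm~\ref{alg}, with $\eta=\min\{\epsilon/2,\delta/(2N)\}$, do so for any $M$ pure targets at once.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{th:exact} and Hoeffding's inequality, since $e^2<8$. For the second, replacing all $N$ snapshots by copies of $\hat\rho_0$ changes probabilities by at most $\delta/2$. The resulting estimators have bias at most $\epsilon/2$ and variance at most $4$. Use the median of means for each target, and a union bound.
\end{proof}

The targets may be, for example, outputs of boson samplers or entangled states of finite-energy cat or GKP codes. Algorithm~\ref{alg} does not need to know them when the data are taken.

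For tomography, each copy contributes to all matrix elements. This saves a factor $d^2$ over estimating them one at a time.

\begin{corollary}\label{cr:tomo}
Let $\mathcal{S}\subset L^2(\mathbb{R}^m)$ be any subspace of dimension $d$, and let $\rho_\mathcal{S}=P_\mathcal{S}\rho P_\mathcal{S}$. With probability $1-\delta$, $\rho_\mathcal{S}$ can be determined within Frobenius distance $\epsilon$ from $N=O(d^2\epsilon^{-2}\ln(1/\delta))$ copies, in each of two cases:
\begin{enumerate}
\item[(i)] by measurements in $\mathcal{G}$, for arbitrary $\rho$;
\item[(ii)] by Algorithm~\ref{alg} with $\eta=\min\{\epsilon/(10d),\delta/(2N)\}$, for $\rho$ of mean photon number at most $\bar n$.
\end{enumerate}
In case (ii), if $\rho_\mathcal{S}$ has rank at most $\kappa$, then $N=O(d\kappa^2\epsilon^{-2}\ln(d/\delta))$ copies give error $\epsilon$ in trace norm.
\end{corollary}
\begin{proof}
Take an orthonormal basis of the Hermitian operators on $\mathcal{S}$ whose elements have rank at most two. In case (ii), replace the snapshots by copies of $\hat\rho_0$ as before. By Theorem~\ref{th:exact}(a) or Theorem~\ref{th:count}, each copy yields a matrix $X$ with $\E\norm{X}_F^2=O(d^2)$ and $\norm{\E X-\rho_\mathcal{S}}_F\leq\epsilon/6$. By Chebyshev's inequality, the mean of $O(d^2/\epsilon^2)$ samples is within $\epsilon/3$ of $\rho_\mathcal{S}$ with probability $3/4$. Form $O(\ln(1/\delta))$ such means, and output one that lies within $2\epsilon/3$ of more than half of them.

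For the last claim, apply Eq.~\eqref{eq:var} to the Hermitian and anti-Hermitian parts of $\ket{b}\!\bra{a}$. This gives $\E\abs{\bra{a}X\ket{b}}^2\leq5$ for unit vectors in $\mathcal{S}$, so $\norm{\E X^2}_\infty\leq5d$. Minsker~\cite{minsker} showed that $N$ independent copies of a Hermitian $d\times d$ matrix with $\norm{\E X^2}_\infty\leq\sigma^2$ determine its mean within operator norm $\sigma\sqrt{2\ln(2d/\delta)/N}$, with probability $1-\delta$. The bias is at most $\eta$ in this norm. The best rank-$\kappa$ approximation of the estimate has trace-norm error at most $4\kappa$ times the operator-norm error.
\end{proof}

Trace-norm tomography in dimension $d$ needs $\Omega(d^3/\epsilon^2)$ copies with arbitrary adaptive single-copy measurements~\cite{chen}. The rate $d^2/\epsilon^2$ is therefore optimal among single-copy protocols when $\epsilon\sqrt d$ is below a small constant. As in Ref.~\cite{wong}, we do not assume that $\rho$ is supported on $\mathcal{S}$, and the trace of the estimate reports the population of $\mathcal{S}$.

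Lastly, neither ingredient of $\mathcal{G}$ can be dropped from Theorem~\ref{th:exact}. Call a measurement separable if all its POVM elements are fully separable, which includes all LOCC measurements. Call it Gaussian if it consists of Gaussian ancillas, a Gaussian unitary and homodyne detection.

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(a)] There is a pure state $\psi$ of $m$ qubits, or of $m$ modes with at most one photon each, whose DFE cost under separable measurements is at least
\begin{equation*}
\frac{(4/3)^{m/2}}{18\sqrt{m\ln(5m)}}.
\end{equation*}
\item[(b)] The $m$-mode vacuum has DFE cost at least $2^m$ under Gaussian measurements.
\end{enumerate}
\end{theorem}

Conjecture 1 of Ref.~\cite{wong} implies an LOCC cost of at most $2$ for all pure states, so part (a) disproves it. The proof uses a random tensor that is small on all product vectors, an idea from Refs.~\cite{aubrun,briet}. Part (b) is an elementary consequence of Wigner positivity. Both parts concern the DFE cost, that is, exactly unbiased estimators.

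\section{Discussion and Conclusion}

Both constructions use the unbounded phase space of an oscillator as workspace. In Theorem~\ref{th:exact}, one strongly squeezed mode has room to label a point of the whole $m$-dimensional configuration space. In Theorem~\ref{th:count}, a large photon number records the magnitude of a quadrature in its leading digits and a qubit measurement in its last binary digit. In both cases the only operations between modes are Gaussian.

In conclusion, the sample complexity of fidelity estimation and subspace tomography with Gaussian gates and ideal single-mode measurements need not depend on the number of modes or on the structure of the target. Under an energy bound, photon counting achieves this with polynomial resources.

We have not optimized the polynomials in Theorem~\ref{th:count}, and the squeezing our proof asks for is far beyond present experiments. The protocol also reads the parity of large photon numbers, which is sensitive to loss. Future directions include finding the least squeezing that permits constant variance, obtaining a loss-tolerant protocol, and deciding whether the constant $e$ can be lowered.

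\appendix
\section{Proofs of lemmas and theorems}\label{proofs}

\subsection{Lemma \ref{lm:phase}}
\begin{proof}
(a) Let $\mathcal{X}$ be the real space of functions $u=t+\bra{z}B'\ket{z}$, with $t\in\mathbb{R}$ and $B'$ Hermitian with zero diagonal. Let $P$ be the orthogonal projection onto $\mathcal{X}$ in $L^2$. The functions $1$ and $\bar z_kz_l$ $(k\neq l)$ are orthonormal. Hence $\E u^2=t^2+\sigma^2$ with $\sigma=\norm{B'}_F$, and the condition $\E[f\proj{z}]=B$ is equivalent to $Pf=\bra{z}B\ket{z}$.

A term in the expansion of $\bra{z}B'\ket{z}^j$ has nonzero mean only if its column indices are a permutation of its row indices. Therefore
\begin{equation}
\abs{\E\bra{z}B'\ket{z}^j}\leq\sum_{\pi\in S_j}\sum_{k_1,\dots,k_j}\prod_{a=1}^j\abs{B'_{k_a,k_{\pi(a)}}}.
\end{equation}
Permutations with a fixed point contribute zero. A cycle of length $\ell\geq2$ contributes the trace of the $\ell$th power of the matrix $(\abs{B'_{kl}})$, which is at most $\sigma^\ell$. There are $2$ derangements of three elements and $9$ of four, so
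\begin{equation}
\E u^4\leq t^4+6t^2\sigma^2+8\abs{t}\sigma^3+9\sigma^4\leq t^4+22t^2\sigma^2+10\sigma^4\leq11(\E u^2)^2.
\end{equation}

Start with $u_0=\bra{z}B\ket{z}$. Let $c_j$ be $u_j$ clipped to $[-\tau_j,\tau_j]$, where $\tau_j=\frac{\sqrt{11}}2\norm{u_j}_{L^2}$, and put $u_{j+1}=P(u_j-c_j)$. Since $\abs{u_j-c_j}\leq u_j^2/(4\tau_j)$, we have $\norm{u_{j+1}}_{L^2}\leq\frac12\norm{u_j}_{L^2}$. The function $f=\sum_jc_j$ thus satisfies $Pf=u_0$ and $\abs{f}\leq\sqrt{11}\norm{B}_F$. It depends measurably on $B$.

(b) Let $\zeta$ be a complex Gaussian with $\E\abs{\zeta}^2=1$. For the indicator $h$ of $\{\abs{\zeta}>1\}$, both $\E h(\zeta)$ and $\gamma=\E[h(\zeta)(\abs{\zeta}^2-1)]$ equal $1/e$. Replace $h$ by a smooth function with values in $[0,1]$, equal to $1$ outside a compact set, for which both numbers are as close to $1/e$ as we like. Integration by parts gives $\gamma=\E\,\partial\bar\partial h(\zeta)$, where $\partial,\bar\partial$ are the complex derivatives.

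Put $S=\sum_k\bar z_ka_k$ and $f_0=(h(S)-\E h(S))/\gamma$. If $v$ is uniform on the unit circle and $v'$ is uniform on the unit disk, Green's theorem gives, for smooth $F$ and $b\in\mathbb{C}$,
\begin{equation}
\E[\bar vF(bv)]=b\,\E[\partial F(bv')],\qquad\E[vF(bv)]=\bar b\,\E[\bar\partial F(bv')].
\end{equation}
Applying this to $\bar z_k$ and $\bar z_l$ with $k\neq l$, we obtain
\begin{equation}
\E[f_0\,z_k\bar z_l]=\gamma^{-1}a_k\bar a_l\,\E\,\partial\bar\partial h(S_{kl}),\qquad\abs{S_{kl}-S}\leq4\max_j\abs{a_j}.
\end{equation}
As $\eta'\to0$, $S$ converges in law to $\zeta$ by Lindeberg's theorem, along any sequence of admissible vectors $a$. The function $\partial\bar\partial h$ is bounded and Lipschitz. Hence these entries equal $a_k\bar a_l(1+o(1))$, uniformly in $k$ and $l$, and $\E h(S)\to\E h(\zeta)$.

The diagonal entries vanish because $\E f_0=0$. So $B-\E[f_0\proj{z}]$ has zero diagonal and Frobenius norm $o(1)$. Adding the correction from (a) to $f_0$ gives the required $f$.
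\end{proof}

\subsection{Lemma \ref{lm:compress}}
\begin{proof}
(a) The norm of $B$ is bounded uniformly in the setting and the outcomes. It therefore suffices to treat a pure state with a continuous, compactly supported wavefunction $\xi$, for which all sums below are finite.

After the unitary~\eqref{eq:coords}, the wavefunction is $\Xi(Q)=\nu^{-1/2}\xi(q)$. With respect to the measure $dy\,d\alpha/(2\pi)^{m-1}$, the unnormalized state of the remaining register has components
\begin{equation}
\sum_{n\in\mathbb{Z}^{m-1}}\Xi\big(y+(k,n)\big)e^{-i\varphi(n)},\qquad k\in\mathbb{Z}.
\end{equation}
The expectation of $B$ in this vector is
\begin{equation}
\frac1\nu\sum_{k\neq l}K(q^{(k)},q^{(l)})\sum_{n,n'}\overline{\Xi\big(y+(k,n)\big)}\,\Xi\big(y+(l,n')\big)\,e^{i[\varphi(n)-\varphi(n')-\varphi(n(k))+\varphi(n(l))]}.
\end{equation}
Averaging over $\alpha_j$ and $\beta_j$ imposes
\begin{equation}
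n_j-n_j'=n_j(k)-n_j(l),\qquad n_j^2-n_j'^2=n_j(k)^2-n_j(l)^2.
\end{equation}
Since $g_j\geq1$, the function $n_j(k)$ is strictly increasing in $k$, so the first difference is nonzero. The two equations then force $n_j=n_j(k)$ and $n'_j=n_j(l)$. What remains is
\begin{equation}\label{eq:pairs}
\nu^{-2}\sum_{k\neq l}\overline{\xi(q^{(k)})}\,K(q^{(k)},q^{(l)})\,\xi(q^{(l)}).
\end{equation}

Fix $y_1$, $\nu$ and $k\neq l$. Both $y_j$ and $(k-l)g_j$ are uniform modulo $1$, and they are independent. Hence the pairs $(q_j^{(k)},q_j^{(l)})$, for $j\geq2$, are independent and uniform on $[0,1)^2$. Let $\Phi(b)$ be the integral of $\overline{\xi(q)}K(q,q')\xi(q')$ over $q$ and $q'_2,\dots,q'_m$, at $q_1'=q_1+b$. Since $\sum_k\int dy_1=\nu\int dq_1$, the average of Eq.~\eqref{eq:pairs} over $y$, $g$ and $\nu$ is
\begin{equation}
\frac1{\nu_0}\int_{\nu_0}^{2\nu_0}\frac{d\nu}{\nu}\sum_{j\neq0}\Phi(j/\nu)=\int\Phi(b)\,c(b)\,db,\qquad c(b)=\frac{\#\{j\geq1:\nu_0\abs{b}\leq j\leq2\nu_0\abs{b}\}}{\nu_0\abs{b}}.
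\end{equation}
Thus $\mathcal{O}_{\nu_0}$ has kernel $c(q_1-q'_1)K(q,q')$. We have $0\leq c\leq2$ and $\abs{c(b)-1}\leq1/(\nu_0\abs{b})$, so dominated convergence proves (a).

(b) Suppose that $1,g_2,\dots,g_m$ are rationally independent, which holds almost surely. Take a character $F(q)=e^{2\pi i\ell\cdot q}$. If $\ell_2=\dots=\ell_m=0$, the first expression is a Riemann sum in $q_1$ and converges uniformly in $y$. Otherwise the sum over $k$ is geometric with ratio $\exp[2\pi i(\ell_1/\nu-\sum_{j\geq2}\ell_jg_j)]$. This ratio has a limit different from $1$, so the sum stays bounded, uniformly in $y$.

Characters of $\mathbb{T}^{2m}$ are products of two such characters. Since $\abs{\mathcal{I}}/\nu\leq2$, uniform approximation by trigonometric polynomials gives both claims.
\end{proof}

\subsection{Theorem \ref{th:exact}}
\begin{proof}
(a) We first construct an approximate scheme. Let $R_1,\dots,R_M$ be Hermitian with $\norm{R_i}_F\leq\tau$, and let $\tau'>0$. Approximate each $R_i$ within Frobenius distance $\tau'/2$ by a Hermitian operator with a continuous, compactly supported kernel. Single-mode squeezers and displacements move all these supports into the open unit cube.

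Perform the measurement of Section~\ref{sec:exact}. On the integer register of mode 1, use the phase measurement on $\mathcal{I}$, completed by the projector onto the other indices. The set $\mathcal{I}$ depends only on $\nu$ and on the outcome $y_1$ of the same mode, so the whole measurement belongs to $\mathcal{G}$.

For the $i$th kernel, let $B^{(i)}$ be the matrix~\eqref{eq:B}. Assign to the outcome $z$ the value given by Lemma~\ref{lm:phase}(a) for $B^{(i)}$, and assign $0$ to the completing outcome. For a setting $\omega$, all these values are bounded by
\begin{equation}
b(\omega)=\sqrt{11}\,\max_i\sup_y\norm{B^{(i)}}_F.
\end{equation}
Take $\nu_0$ large. By Lemma~\ref{lm:compress}(a), the $i$th estimator is unbiased for an operator $R_i'$ with $\norm{R_i-R_i'}_F\leq\tau'$. By Lemma~\ref{lm:compress}(b), applied to the squared moduli of the kernels, and by bounded convergence, $\E\,b(\omega)\leq\sqrt{11}(\tau+\tau')$.

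Now put $\tau_0=1$ and $\tau_t=2^{-t}/50$ for $t\geq1$. Apply this construction to the $\mathcal{O}_i$, then to the remainders, and so on, with $(\tau,\tau')=(\tau_t,\tau_{t+1})$ at stage $t$. The operators represented at the different stages sum to $\mathcal{O}_i$, and
\begin{equation}
b_*=\sum_t\E\,b_t(\omega)\leq\sqrt{11}\,(1+2/50)<7/2.
\end{equation}
Sample $(t,\omega)$ with density $b_t(\omega)/b_*$, and multiply the estimators by $b_*/b_t(\omega)$. This gives the $X_i$.

(b) By (a) and subadditivity, both costs are continuous in the Frobenius norm. We may therefore assume that $\psi$ is continuous and supported in the open unit cube. It then suffices to bound the cost of $\mathcal{O}_{\nu_0}$ as $\nu_0\to\infty$, where $\mathcal{O}=\proj{\psi}$.

Here $B$ is the off-diagonal part of $\proj{a}$, with $a_k=\nu^{-1/2}e^{-i\varphi(n(k))}\psi(q^{(k)})$. Clearly $\max_k\abs{a_k}\to0$. By Lemma~\ref{lm:compress}(b), $\norm{a}\to1$ uniformly in $y$ for almost every $g$. Thus, with probability tending to $1$ over the setting, Lemma~\ref{lm:phase}(b) applies to all outcomes $(y,\alpha)$, and the range is at most $e+2\eta$. For the other settings, use Lemma~\ref{lm:phase}(a), whose range is bounded independently of $\nu_0$. Hence $Z_\mathcal{G}(\proj{\psi})\leq e$.

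With feed-forward, we measure $B$ itself. Its spectrum lies in $[-\max_k\abs{a_k}^2,\norm{a}^2]$, so bounded convergence gives $Z_{\mathcal{G}^\to}(\proj{\psi})\leq1$. No scheme has cost below $1$, because the fidelity takes both values $0$ and $1$.
\end{proof}

\subsection{Lemma \ref{lm:count}}
\begin{proof}
Both $H_u=x_u^2+\mu^2p_u^2$ and $x_u^2$ commute with the parities, and an eigenvector of $H_u$ has parity $(-1)^{N_u}$. We first compare the noisy measurements of $H_u$ and of $x_u^2$, and then remove the noise.

A measurement of $H_u$ with added noise can be realized as follows. Take a pointer in a Gaussian state of position variance $\mu$, apply $e^{-itH_u}$ with $t$ the pointer momentum, and read the pointer position. The variable $t$ is Gaussian with variance $1/(4\mu)$. By Duhamel's formula,
\begin{equation}
\norm{(e^{-itH_u}-e^{-itx_u^2})\xi}\leq\mu^2\abs*{\int_0^t\norm{(p_u-2t'x_u)^2\xi}\,dt'}\leq\mu^2T\abs{t}(1+4t^2).
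\end{equation}
The root mean square of the right side is $O(T\mu^{1/2})$. Operators on different modes commute, so replacing every $H_u$ by $x_u^2$ changes the joint state of the modes and pointers by $O(JT\mu^{1/2})$ in norm.

To remove the noise on mode $u$, let $F(r)$ be the joint density of $\abs{x_u}=r$ and all the other noiseless outcomes. Regard it as a function of $r>0$ with values in $L^1$. It is the squared modulus of $\xi$ written in terms of magnitudes and parities. Therefore
\begin{equation}
\sup_r\norm{F(r)}_{L^1}\leq\int_0^\infty\norm{F'(r)}_{L^1}\,dr\leq2\norm{p_u\xi}\leq2T.
\end{equation}
The density in $v=r^2$ is $\widetilde F(v)=F(\sqrt v)/(2\sqrt v)$, extended by zero to $v\leq0$. For $a>0$,
\begin{equation}
\int\norm{\widetilde F(v+a)-\widetilde F(v)}_{L^1}dv\leq2\int_0^{2a}\norm{\widetilde F}_{L^1}dv+a\int_a^\infty\norm{\widetilde F'}_{L^1}dv\leq4T\sqrt{2a}+2T\sqrt a.
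\end{equation}
The same bound holds for a shift by $-a$. Averaging over the noise gives $O(T\mu^{1/4})$ for each mode, and these errors add.
\end{proof}

\subsection{Lemma \ref{lm:transfer}}
\begin{proof}
Note that $2^L\geq\lambda^6\geq D$. Put $G=V^\dagger V$. Since $(\sqrt a-\sqrt b)^2\leq\abs{a-b}$,
\begin{equation}\label{eq:gram}
\norm{V-\sqrt wW}_F^2=\norm{\sqrt G-\sqrt wI}_F^2\leq\norm{G-wI}_1\leq\sum_{k,l<D}\abs{G_{kl}-w\delta_{kl}}.
\end{equation}
Let $\sigma_r$ be the law of $\lambda\,s\cdot r$ for uniform $s$. As a function of $y$, the entry $G_{kl}-w\delta_{kl}$ is the convolution $\sigma_r*f$, where $f=h_kh_l-\delta_{kl}h_0^2$.

The Hermite functions with $k<D$ satisfy $\norm{qh_k}^2=\norm{h_k'}^2\leq D$ and $\sup h_k^2\leq\norm{h_k}\norm{h_k'}\leq\sqrt D$. Hence
\begin{equation}
\int f=0,\qquad\int\abs{f}\leq2,\qquad\int\abs{qf}\leq2\sqrt D,\qquad\int f^2\leq4\sqrt D.
\end{equation}
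In particular, the Fourier transform obeys $\abs{\hat f(\omega)}\leq2\sqrt D\abs{\omega}$. The magnitudes are independent, so
\begin{equation}
\E_r\abs{\hat\sigma_r(\omega)}^2=\prod_{j=1}^L\E\cos^2(\lambda\omega r_j)=\Big(\frac{1+e^{-\lambda^2\omega^2}}2\Big)^L.
\end{equation}
For $\abs{\omega}\geq1/\lambda$, this is at most $0.7^L\leq\lambda^{-3}$. Splitting Plancherel's formula at $\abs{\omega}=1/\lambda$ gives
\begin{equation}
\E_r\int(\sigma_r*f)^2\,dy\leq5D\lambda^{-3}.
\end{equation}
We also have $\E_r\int\abs{y}\,\abs{\sigma_r*f}\,dy\leq2\sqrt D+2\lambda\sqrt L$. Use the Cauchy--Schwarz inequality on $\abs{y}\leq\lambda^2$ and Markov's inequality outside:
\begin{equation}
\E_r\int\abs{\sigma_r*f}\,dy\leq\sqrt{10D/\lambda}+\frac{2\sqrt D+2\lambda\sqrt L}{\lambda^2}=O\big(\sqrt{D/\lambda}\big).
\end{equation}
Summing over the $D^2$ entries shows that the right side of Eq.~\eqref{eq:gram} has integral $O(\theta)$. This proves Eq.~\eqref{eq:transfer}.

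Now work under $w\,dy\,d\mathbb{P}(r)$. The same integral bound shows that $\norm{G-wI}_1>w/2$ has probability $O(\theta)$. The event $\abs{y}>\lambda^2$ has probability $O(\sqrt L/\lambda)$. The event that $\abs{y}\leq\lambda^2$ and $w<\lambda^{-3}$ has probability at most $2/\lambda$. Outside these three events, $G\geq\lambda^{-3}I/2$, and so
\begin{equation}
\norm{W^\dagger\ket{s}}^2=\norm{G^{-1/2}V^\dagger\ket{s}}^2\leq2\lambda^3\,2^{-L}D^{3/2}\leq2D^{3/2}\lambda^{-3}.\qedhere
\end{equation}
\end{proof}

\subsection{Lemma \ref{lm:chain}}
\begin{proof}
Let $\Theta=\E\proj{z_\phi}^{\otimes t}$. Its rows and columns are indexed by tuples $\mathbf{s}=(s^1,\dots,s^t)$ of sign vectors. The entry at $(\mathbf{s},\mathbf{s}')$ is $1$ if the two tuples have the same sums $\sum_as^a_u$ for all $u$, and the same sums $\sum_as_u^as_v^a$ for all $u\sim v$. Otherwise it is $0$. So $\Theta$ is a direct sum of all-ones matrices, one for each class of this equivalence relation.

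On the union of two adjacent blocks, or on the only block if $m=1$, these sums determine the multiset of the $t\leq3$ restricted vectors. To see this, note that they determine the joint counts on any two coordinates. If the vectors are not all equal, some sign at some coordinate is taken by exactly one of them. The joint counts with that coordinate reveal this vector. Remove it and repeat.

Let $c(\mathbf{s})$ be the number of blocks on which two of the $t$ vectors coincide. It is constant on classes. Within a class, there are at most $6$ possibilities for the restriction to the first block. The restriction to block $i$ determines the restriction to block $i+1$ if there is no coincidence on block $i$, and leaves at most $6$ possibilities otherwise. Hence a class has at most $6^{1+c}$ elements. If $c=0$, the class consists of the $t!$ permutations of one tuple, and on it $\Theta$ equals $\sum_\pi\pi$.

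Both $\Theta$ and $\sum_\pi\pi$ are positive and commute with $c$. Since $6^c\leq7^c-1$ for $c\geq1$,
\begin{equation}
\pm\Big(\Theta-\sum_\pi\pi\Big)\leq6(7^c-1)=6\Big[\bigotimes_{i=1}^m(I+6C_i)-I\Big],
\end{equation}
where $C_i$ projects onto the tuples with a coincidence on block $i$.

Put $E_s=W_i^\dagger\proj{s}W_i$. Then $\sum_sE_s=I$ and $E_s\leq\gamma I$, so $\sum_sE_s\otimes E_s\leq\gamma I$. There are at most three pairs of copies, and therefore $(W_i^\dagger)^{\otimes t}C_iW_i^{\otimes t}\leq3\gamma I$. The isometries intertwine the permutations of the copies, so compressing the displayed inequality proves the lemma.
\end{proof}

\subsection{Theorem \ref{th:count}}
\begin{proof}
We modify the experiment in five steps, each of which changes the law of the output by at most $\eta/5$. The parameters are fixed in the order $D,\lambda,\Gamma,R,\mu$. Each of them, or $\mu^{-1}$ in the last case, is bounded by a polynomial in $m\bar n/\eta$ and the earlier ones.

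\emph{Step 1.} Take $D=\lceil25\bar n/\eta^2\rceil$ and replace $\rho$ by $\rho_0=\Pi\rho\Pi/\tr(\Pi\rho)$. Markov's inequality gives $1-\tr(\Pi\rho)\leq\bar n/D$. By the gentle measurement lemma, $\frac12\norm{\rho-\rho_0}_1\leq\eta/5$.

\emph{Step 2.} Replace the squeezers and counters by exact measurements of the signal positions $y_i$ (before the shift by $R$), the ancilla magnitudes and the ancilla parities. To justify this, consider the quadratures just before the final squeezers. They are affine functions of the input quadratures, with polynomially bounded coefficients. The input has fewer than $D$ photons in each mode. Thus, for a polynomial $R$, Chebyshev's inequality shows that all $y_i+R$ are positive except with probability $\eta/10$, in which case $(y_i+R)^2$ determines $y_i$. Moreover, Lemma~\ref{lm:count} applies to the image of each eigenvector of $\rho_0$, with $J=m(L+1)$ and a polynomial $T$. A polynomial $\mu^{-1}$ makes its error at most $\eta/10$.

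\emph{Step 3.} Given $(y,r)$, the sign qubits before the phase gate are now in the state produced by $\bigotimes_iV_i$, which does not depend on $\beta$ or $A$. The gate acts on them with angles $\beta_ur_u$ and $A_{uv}r_ur_v$. Replace these by independent uniform angles. If $U$ is uniform on $[0,\Gamma]$, then $aU\bmod2\pi$ is within total variation distance $\min\{1,2\pi/(a\Gamma)\}\leq\sqrt{2\pi/(a\Gamma)}$ of uniform. The magnitudes have their vacuum law, under which $\E\,r_u^{-1/2}$ is finite. The total error is therefore $O(mL^2\Gamma^{-1/2})$.

\emph{Step 4.} Replace each $V_i$ by $\sqrt{w_i}\,W_i$. Each of the two families defines an isometry from $\mathcal{H}_D$ into $L^2(dy\,d\mathbb{P})\otimes\mathbb{C}^{2^L}$. By Lemma~\ref{lm:transfer}, these differ by $O(\sqrt\theta)$ in operator norm, so their $m$-fold tensor products differ by $O(m\sqrt\theta)$. This is small enough for $\lambda=CD^5(m/\eta)^4$ with a large constant $C$. Now the law of $(y,r)$ is independent of $\rho_0$, and the sign qubits are in the state $W\rho_0W^\dagger$, where $W=\bigotimes_iW_i$.

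\emph{Step 5.} Condition on the event that $\max_s\norm{W_i^\dagger\ket{s}}^2\leq\gamma=2D^{3/2}\lambda^{-3}$ for all $i$. By Lemma~\ref{lm:transfer}, it has probability $1-O(m\theta)$. Call the resulting output $\hat\rho_0$.

It remains to compute the moments of $\hat\rho_0$ for fixed $W$. The parity outcomes $b_u\in\{0,1\}$ correspond to the vector with amplitudes $2^{-mL/2}\prod_us_u^{b_u}$, and $s=e^{i\pi(s-1)/2}$. So the phase gate and the parity measurement together project onto $2^{-mL/2}\ket{z_\phi}$, where $\phi_u$ includes the shift $\pi b_u/2$ of Algorithm~\ref{alg}. After summing over $b$, the recorded angles have density $\bra{\chi}\rho_0\ket{\chi}$ with respect to the uniform measure.

We may replace $\mathcal{O}$ by $\Pi\mathcal{O}\Pi$, which increases neither of its norms. The $j$th moment of $\tr(\hat\rho_0\mathcal{O})$ is then
\begin{equation}
\E_{\phi\ \mathrm{uniform}}\Big[\bra{\chi}\rho_0\ket{\chi}\big(\bra{\chi}\mathcal{O}\ket{\chi}-\tr\mathcal{O}\big)^j\Big].
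\end{equation}
If $\E\proj{\chi}^{\otimes t}$ is replaced by $\sum_\pi\pi$, this equals $\tr(\rho_0\mathcal{O})$ for $j=1$. For $j=2$, it equals $\tr(\mathcal{O}^2)+2\tr(\rho_0\mathcal{O}^2)\leq3\norm{\mathcal{O}}_F^2$.

The replacement is exact for $t=1$. For $t=2,3$, the error in Lemma~\ref{lm:chain} is at most $\eta/3$ by our choice of $\lambda$. It changes the first moment by at most $\eta\norm{\mathcal{O}}_1/3$ and the second by at most $\eta\norm{\mathcal{O}}_1^2$. Together with $\abs{\tr[(\rho-\rho_0)\mathcal{O}]}\leq2\eta\norm{\mathcal{O}}_1/5$, this proves Eqs.~\eqref{eq:bias} and~\eqref{eq:var}.

Finally, the SUM gates take $L$ layers. The phase gates commute and each ancilla takes part in at most $3L$ of them, so they take $O(L)$ layers.
\end{proof}

\subsection{Theorem \ref{th:lower}}
\begin{proof}
(a) On one qubit, define
\begin{equation}
B_0=\tfrac23\proj{0}-\tfrac13\proj{1},\qquad B_1=\tfrac{\sqrt8}3\ket{1}\!\bra{0},\qquad\tau=\tfrac23\proj{0}+\tfrac13\proj{1}.
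\end{equation}
Every $x\in\mathbb{C}^2$ satisfies
\begin{equation}\label{eq:cone}
\abs{\bra{x}B_0\ket{x}}^2+\abs{\bra{x}B_1\ket{x}}^2=\bra{x}\tau\ket{x}^2.
\end{equation}
Take independent random signs $\varepsilon_k$ for $k\in\{0,1\}^m$, and consider the multilinear form $\sum_k\varepsilon_k\prod_ib_i(k_i)$ on unit vectors $b_i\in\mathbb{C}^2$. At a fixed point, its modulus exceeds $t$ with probability at most $4e^{-t^2/4}$, by Hoeffding's inequality. The unit sphere of $\mathbb{C}^2$ has a $1/(2m)$-net with at most $(5m)^4$ points. By multilinearity, the supremum of the form is at most twice its maximum on the product of these nets. A union bound with $t^2=20m\ln(5m)$ gives signs for which the supremum is at most $A=9\sqrt{m\ln(5m)}$.

Fix such signs and put $\Delta=\sum_k\varepsilon_kB_{k_1}\otimes\dots\otimes B_{k_m}$. By Eq.~\eqref{eq:cone},
\begin{equation}\label{eq:dom}
\abs{\tr(\Delta E)}\leq A\tr(\tau^{\otimes m}E)
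\end{equation}
for every projector $E$ onto a product vector, and hence for every separable $E\geq0$. The same holds for oscillators, because compression to the two lowest levels of each mode preserves separability.

On the other hand, $\norm{\Delta\ket{0}^{\otimes m}}^2=(4/9+8/9)^m$. The numerical radius of an operator is at least half its norm, so some unit vector satisfies $\abs{\bra{\psi}\Delta\ket{\psi}}\geq\frac12(4/3)^{m/2}$.

Consider a separable scheme of cost $Z$ for $\proj{\psi}$, with each $f_\omega$ centered. Evaluating it on a vector orthogonal to $\psi$ gives $\abs{C}\leq Z/2$. Evaluating it on $\Delta$, and using Eq.~\eqref{eq:dom} and $\tr\tau=1$, gives
\begin{equation}
\abs{\bra{\psi}\Delta\ket{\psi}}\leq\abs{C}A+AZ/2\leq AZ.
\end{equation}
Hence $Z\geq(4/3)^{m/2}/(2A)$.

(b) For $0<t<1$, let $\Delta=(1+t)^m(-t)^{\hat N}$, where $\hat N$ is the total photon number. This operator is trace class, has trace one, and has a positive Gaussian Wigner function. Every Gaussian measurement therefore maps it to a probability distribution. So the values of a scheme of cost $Z$ on $\Delta$ and on any state differ by at most $Z$. The vacuum projector has value $(1+t)^m$ on $\Delta$ and value $0$ on a one-photon state. Letting $t\to1$ gives $Z\geq2^m$.
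\end{proof}

\end{document}
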